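# Adaptive Prompting Can Defeat Every Efficient Watermark, Under Diffie–Hellman Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Hoover and Schoenbach convert zero-bit watermarks for language models into message-embedding and multi-user watermarks. Their reduction applies to every efficiently checkable class of edits, provided the initial scheme is adaptively robust and undetectable. Under cryptographic assumptions, we show that neither hypothesis can be removed, even by a non-black-box construction.

We give a language model and an artificial class of edits that admit a sound, undetectable watermark robust on any polynomial list of prompts fixed in advance. Yet adaptive prompting defeats every efficient, stateless, sound watermark whose responses lie in the model's support, for any polynomial number of surviving blocks. This uses bilinear groups satisfying SXDH and Canetti's DDH-II assumption. With indistinguishability obfuscation and other standard tools, we obtain a separation against undetectable schemes in which all texts have fixed length.

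Without undetectability, the known reduction needs a constant fraction of the $B$ blocks the adversary has seen. We reduce this to $B/P$ plus a term independent of $B$, for any polynomial $P$ in the security parameter. Under DDH-II, and for messages of superlogarithmic length, no generic construction can make $P$ superpolynomial.

## 1 Introduction

A watermark lets the operator of a language model recognize the model's text after it has been edited. Schemes differ in which edits they tolerate, so a method that strengthens all of them at once is especially useful.

Cohen, Hoover and Schoenbach [CHS25], henceforth CHS, gave such a method. They divide each generation into *blocks* and fix a relation $\bumpeq$ that says when a string approximates a block. A scheme is $R_k$-robust if its mark survives in any text that approximates $k$ blocks. From an $R_1$-robust zero-bit scheme, CHS build an $R_k$-robust scheme that embeds $L$ bits, where $k=O(L\lambda)$ and $\lambda$ is the security parameter. The model, the blocks and the relation are unchanged. Besides soundness, the reduction asks two things of the initial scheme. We study whether a better reduction could do without them.

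**Adaptive robustness.** The initial scheme must be robust against a user who queries it repeatedly. An early version of CHS claimed that, for certain schemes, this follows from robustness on one fixed prompt. The claim was withdrawn after a counterexample of Christ and Gunn [CHS25, §4.1], in which a scheme stops marking whenever its prompt is marked. That scheme is repaired by deleting one line. It leaves open whether every non-adaptively robust scheme can be repaired.

**Undetectability.** The initial scheme must also be indistinguishable from the unmarked model. Otherwise, CHS guarantee extraction only from text containing a constant fraction of all blocks the adversary has seen. They ask whether this can be improved, and suggest duplicating keys or bounding the distinguishing advantage [CHS25, §7.2].

**Ruling out every scheme.** Our examples place the obstacle in the relation $\bumpeq$, which a reduction may not change. Each response has a hidden *label*, and the permitted edit replaces the response by a point obfuscation of its label. A detector can recognize only polynomially many obfuscated labels, so any successful watermark must reuse labels.

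An adaptive user can forbid reuse by quoting part of an earlier response. The next response then defines a system of linear equations in the exponent. If the system is consistent, its solution is a new label. Otherwise the edit is uniformly random. The user never learns which case occurred, but a long enough conversation exhausts the labels that the detector recognizes.

### 1.1 Our contributions

As in CHS, schemes are stateless, and detection takes time polynomial in $\lambda$ and the length of the text. We call a scheme *faithful* if its responses lie in the model's support.

1. **Non-adaptive watermarks can exist when adaptive ones do not** (Theorem 4.5). Assume SXDH and DDH-II in suitable bilinear groups. For one model, block function and relation, there is a sound, undetectable, non-adaptively $R_1$-robust scheme. For every polynomial $k$, every efficient, sound, faithful scheme fails adaptive $R_k$-robustness with probability close to one.

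2. **Strong hardness is necessary** (Theorem 4.6). Given one-way functions, slightly superpolynomial detection time always suffices to make such a non-adaptive scheme adaptive. Hence any separation of this kind rules out subexponential algorithms for Circuit-SAT.

3. **The separation extends to fixed-length text** (Theorem 5.3). The first example uses long prompts and edits that shorten the text. A second has fixed-length prompts and length-preserving edits, and defeats all sound, undetectable schemes. It assumes DDH-II, indistinguishability obfuscation, witness-indistinguishable proofs and homomorphic encryption.

4. **Without undetectability, an inverse-polynomial fraction of the blocks is the right answer** (Theorems 6.3 and 6.4). For every polynomial $P$, a generic reduction achieves $k=B/P+O(\lambda(L+\lambda))$, where $B$ counts the adversary's queries and blocks. Under DDH-II there is an example in which every efficient, faithful scheme with $L=\omega(\log\lambda)$ fails at $k=B/P$, for some polynomial $P$ and infinitely many $\lambda$.

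Our relations are built for these proofs. The results limit reductions that work for arbitrary relations. They do not rule out adaptive robustness for Hamming or edit distance.

### 1.2 Related work

The closest result is the Christ–Gunn counterexample above. It concerns one scheme, whereas ours concern all schemes for a given model and relation. Our first non-adaptive scheme borrows its refusal to mark on a marked prompt.

Particular schemes are known to be adaptively robust. CHS prove this for the watermark of [CGZ24]. Alrabiah et al. [AAC+25] prove it for a variant of the pseudorandom codes of [CG24], and their generic transformations start from adaptively robust codes.

The impossibility results of [ZEF+23] and [FGP+25] attack a single response, so they do not separate the two notions of robustness. Wang et al. [WWYZ26] prove fully black-box separations between pseudorandom codes for different channels.

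We use Canetti's point obfuscator, and Lemma 2.2 is a vector version of his argument [Can97]. Theorem 4.6 parallels Wee's observation that point obfuscation needs very strong hardness [Wee05]. Section 4 draws on proofs of inequality of discrete logarithms [CaS03] and on the Cramer–Shoup argument [CrS98]. Section 5 uses the two-copy technique for verifiable obfuscation [BGJS16], and lets the attacker compute on an encrypted secret as in [BGI+01]. Theorem 6.4 develops the suggestions of CHS to use more keys and error-correcting codes.

### 1.3 Outline

Section 2 gives definitions and assumptions. Section 3 describes the model used in all our examples. Sections 4 and 5 prove the two separations for adaptive robustness. Section 6 treats schemes that are not undetectable.

## 2 Preliminaries

### 2.1 Watermarks and blocks

*Efficient* means computable by randomized circuits of size polynomial in $\lambda$ and the input length. All assumptions are against non-uniform adversaries.

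We follow the definitions of CHS. A zero-bit scheme is a triple $(\mathsf{KeyGen},\mathsf{Wat},\mathsf{Detect})$. The algorithm $\mathsf{Wat}_{\mathsf{sk}}(Q)$ answers a prompt, and $\mathsf{Detect}_{\mathsf{sk}}(T)$ returns a bit. In an $L$-bit scheme, $\mathsf{Wat}$ also takes a message $m$, and $\mathsf{Extract}$ returns a string in $\{0,1,\bot\}^L$. The set $B_\delta(m)$ consists of the strings obtained from $m$ by erasing at most $\lfloor\delta L\rfloor$ symbols.

An efficient predicate $\mathsf{block}(\beta;Q)$ parses each generation into consecutive minimal blocks. Given an efficient relation $\bumpeq$, a text $\hat T$ satisfies $R_k$ if at least $k$ blocks $\beta$ of the adversary's generations have a substring $\hat\beta$ of $\hat T$ with $\hat\beta\bumpeq\beta$. A scheme is:

- *sound* if every fixed string of polynomial length is detected (or extracts to something other than $\bot^L$) with negligible probability over $\mathsf{sk}$;
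- *undetectable* if oracle access to $\mathsf{Wat}_{\mathsf{sk}}$ is indistinguishable from oracle access to the model;
- *adaptively $R_k$-robust* if an efficient adversary with oracle access to $\mathsf{Wat}_{\mathsf{sk}}$ has negligible probability of producing an undetected $\hat T$ that satisfies $R_k$;
- *non-adaptively $R_k$-robust* if the same holds when the adversary receives only the response to one fixed prompt.

For an $L$-bit scheme, $(\delta,R_k)$-robustness fixes a message $m$ and replaces "undetected" by $\mathsf{Extract}_{\mathsf{sk}}(\hat T)\notin B_\delta(m)$.

A scheme that never produces a block is vacuously robust, so a lower bound needs some condition on its responses. A scheme is *faithful* if, in any interaction with an efficient adversary, all responses lie in the model's support except with negligible probability.

### 2.2 Groups and point obfuscation

Our groups have prime order $p\ge2^\lambda$. We write $[x]$ for $g^x$, and extend this notation to vectors and matrices.

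**Assumption 2.1** (DDH-II [Can97]). *For every sequence of distributions of $x\in\mathbb Z_p$ with min-entropy $\omega(\log\lambda)$, the triple $([x],[a],[ax])$ is indistinguishable from $([x],[a],[c])$, where $a,c$ are uniform.*

This assumption holds in the generic group model [BMZ19]. It implies DDH, and hence pseudorandom functions (PRFs).

Fix a constant dimension $n$. For $w\in\mathbb Z_p^n$, let $\mathcal O(w)$ be the distribution of $([a],[\langle a,w\rangle])$ for uniform $a\in\mathbb Z_p^n$. Let $\mathcal U$ be uniform on $n+1$ group elements. A distribution is *$\pi$-spread* if it is a mixture of $\mathcal U$ and the distributions $\mathcal O(w)$ in which each $\mathcal O(w)$ has weight at most $\pi$.

**Lemma 2.2** (Few labels are recognized). *Assume DDH-II. For every polynomial $s$ there is a polynomial $N$ such that the following hold for all randomized circuits $D$ of size at most $s(\lambda)$.*

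1. *At most $N(\lambda)$ points $w$ are* heavy *for $D$, meaning that $\Pr[D(\mathcal O(w))=1]>\Pr[D(\mathcal U)=1]+1/s$.*
2. *If $Y_1,\dots,Y_k$ are independent and $\pi$-spread, then*
$$\Pr[D(Y_1,\dots,Y_k)=1]\le\Pr[D(\mathcal U^k)=1]+k(1/s+N\pi).$$

*Proof.* Suppose part 1 fails. Then there is an increasing sequence $(\lambda_c)_{c\ge1}$ such that, at $\lambda=\lambda_c$, some $D$ has a set $S$ of heavy points with $|S|=\lambda^c\le2^{\lambda/4}$.

Draw $\sigma=(1,\sigma_2,\dots,\sigma_n)$ with uniform $\sigma_i$, and put $D_\sigma([a],[b])=D([a\sigma],[b])$. For a uniform scalar $a$, the vector $a\sigma$ is within $1/p$ of uniform. Let $x=\langle\sigma,w\rangle$ for uniform $w\in S$. On average over $\sigma$, the circuit $D_\sigma$ distinguishes $([a],[ax])$ from uniform with advantage at least $1/s-2/p$.

The map $w\mapsto\langle\sigma,w\rangle$ is injective on $S$ except with probability $|S|^2/p\le2^{-\lambda/2}$. For large $c$, we may therefore fix an injective $\sigma$ with advantage at least $1/(2s)$. Now $x$ has min-entropy $c\log\lambda_c$. Taking $x$ uniform for all other $\lambda$ contradicts Assumption 2.1.

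For part 2, replace the $Y_i$ by $\mathcal U$ one at a time. For each fixing of the other inputs, the heavy points of the resulting circuit have total weight at most $N\pi$. Each replacement thus costs at most $1/s+N\pi$. ∎

## 3 A model and its rewrites

All our examples use one model, $\mathsf{Echo}$, over the tokens $\{0,1,\#,\bot\}$. On a bit string $Q$ it returns $Q\|V\|\bot$, where $V\in\{0,1\}^{|Q|}$ is uniform. On a prompt $Q\#T$, where $T$ is a possible prefix of that response, it samples the continuation. On other prompts it returns $\bot$. The model is thus prefix-specifiable in the sense of CHS. Its support is efficiently recognizable, so undetectable schemes are faithful.

Fix a polynomial $\ell$. The *admissible* prompts are the bit strings of length at least $\ell$ in Section 4, and of length exactly $\ell$ in Sections 5 and 6. The blocks for an admissible $Q$ are the strings $Q\|V$ with $V\in\{0,1\}^{|Q|}$. Other prompts have no blocks, and our schemes answer them by running $\mathsf{Echo}$.

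We name three parts of a block. The *header* $H$ is the first $\lfloor|Q|/4\rfloor$ bits of $Q$. The *pad* $Z$ is the rest of $Q$. The *body* $u$ is the first $\lfloor|Q|/4\rfloor$ bits of $V$.

Each example is specified by an *editor*, which is an efficient randomized algorithm $E(H,u,e)$. It takes advice $e\in\{0,1\}^d$ and either fails or returns a $d$-bit *digest*. Here $d$ is a fixed polynomial in $\lambda$, and we take $\ell\ge2d+6\lambda$. Write $E(H,u,e;\rho)$ for the execution whose coins are generated by a PRF with key $\rho\in\{0,1\}^\lambda$.

The relation must be able to check a digest, while the detector must not learn the editor's coins. We achieve both by extracting the coins from the pad. Split $Z$ into elements $Z_1,Z_2,\dots$ of $\mathrm{GF}(2^{d+4\lambda})$. For a seed $h=(h_1,h_2)$ in this field, let $h(Z)$ be the first $d+\lambda$ bits of $h_1\sum_iZ_ih_2^i$.

**Definition 3.1** (Rewrites). A *rewrite* of a block with advice $e$ is a string
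$$\bigl(h,\ e\oplus\mu,\ E(H,u,e;\rho)\bigr),\qquad\text{where }(\mu,\rho)=h(Z)$$
and $E$ does not fail. It is padded with zeros to length $2\ell$. We set $\hat\beta\bumpeq\beta$ if $\hat\beta=\beta$ or $\hat\beta$ is a rewrite of $\beta$.

This relation is efficient, since $e$ and $\rho$ can be computed from $\beta$ and $\hat\beta$.

**Lemma 3.2** (Rewrites use fresh coins). *Fix an efficient, faithful scheme, and a message if it takes one. Suppose an efficient adversary asks admissible prompts of predetermined lengths, with fresh uniform pads and with headers determined by earlier bodies. Using only the bodies and fresh coins, it selects distinct responses and advice strings. It rewrites these responses with independent uniform seeds.*

*Then, even given $\mathsf{sk}$, the bodies and the selections, the rewrites are indistinguishable from triples $(h,\tilde e,E(H,u,e))$ in which $h$, $\tilde e$ and the coins of $E$ are all uniform and independent.*

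*Proof.* At negligible cost, assume that all $q$ responses lie in the support. Since $\mathsf{Wat}$ is stateless, the probability of the pads and bodies given $\mathsf{sk}$ is a product with one factor per query. Each pad occurs only in its own factor. Thus the pads are independent given $\mathsf{sk}$ and all bodies, and each has average conditional min-entropy at least
$$|Z|-|u|\ge|Q|/2\ge d+3\lambda.$$

Distinct pads of equal length at most $2^\lambda$ collide under $h$ with probability at most $2^{-d-\lambda}(1+2^{-2\lambda})$. The leftover hash lemma [DORS08], in its almost-universal form, says the following. Hashing average min-entropy $\kappa$ to $b$ bits, with collision probability at most $2^{-b}(1+\xi)$, gives distance at most $\frac12\sqrt{2^{b-\kappa}+\xi}$ from uniform. Here that distance is at most $2^{-\lambda}$.

Draw a seed for every query. All the pairs $(h,h(Z))$ are then jointly within $q2^{-\lambda}$ of uniform, given $\mathsf{sk}$ and the bodies. The selections do not use these pairs. Finally, each $\rho$ is now a uniform key used only to generate the editor's coins, so PRF security applies. ∎

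## 4 Non-adaptive watermarks without adaptive ones

This section uses bilinear groups $G_1,G_2,G_T$ of order $p$. The pairing computes $[xy]_T$ from $[x]_1$ and $[y]_2$. We assume SXDH, which is DDH in both $G_1$ and $G_2$, and DDH-II in $G_T$.

We also require admissible encodings of the groups [BCI+10]. That is, bit strings of a fixed length decode efficiently to group elements, and an efficient sampler finds preimages so that a uniform element yields a statistically uniform string. We suppress the sampler's negligible error.

### 4.1 Constructing the relation and the scheme

A *tag* is an element $[t]_1$ with $t\in\mathbb Z_p^3$. Let $b$ be the encoding length of $G_1^3\times G_2\times G_T$. Take $\ell\ge12b$, so that $n=\lfloor|u|/b\rfloor\ge3$.

The header specifies nonzero tags $t_1,\dots,t_n$. The first three are always the standard basis vectors. The rest are decoded from $H$, with any zero tag replaced by $t_1$. The body encodes its *own tag* $[t_0]_1$ and pairs $([z_i]_2,[r_i]_T)$ for $1\le i\le n$. Leftover bits are ignored.

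**The editor.** The editor ignores its advice. If $t_0=0$, or some $z_i$ or $r_i$ is zero, let $M$ be the $4\times4$ identity matrix. Otherwise let $M$ have the rows
$$(t_0,\,0)\qquad\text{and}\qquad(z_it_i,\,r_i)\quad(1\le i\le n).$$
The editor computes $[M]_T$ using the pairing. It returns $[v]_T$ for a uniformly random linear combination $v\in\mathbb Z_p^4$ of the rows, and fails if $v=0$.

**The scheme $\mathcal W$.** The key is a uniform $(x_1,x_2,\alpha,\gamma)\in\mathbb Z_p^4$. Put
$$\phi(t)=x_1t[1]+x_2t[2]-t[3].$$

- On an admissible $Q$, the algorithm $\mathsf{Wat}$ tests whether $\phi(t_i)=0$ for some $1\le i\le n$. If so, it returns $\mathsf{Echo}(Q)$. Otherwise it draws uniform $a,z_1,\dots,z_n$ and encodes in the body
$$t_0=(a,\ \alpha a,\ x_1a+x_2\alpha a),\qquad r_i=\gamma z_i\phi(t_i).$$
The remaining bits of $V$ are uniform.
- $\mathsf{Detect}$ accepts if some substring encodes a nonzero tag $t$ with $\phi(t)=0$. It also accepts if some substring is a nonzero digest $[(v',v_4)]_T$ with $\gamma\phi(v')=v_4$.

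All these operations can be performed on group elements.

**Claim 4.1** ($\mathcal W$ is sound). *Every fixed string of polynomial length is detected with negligible probability.*

*Proof.* On a fixed substring, each test asks that a nonzero polynomial of degree at most two vanish at the key. This has probability at most $2/p$. Take a union bound over substrings. ∎

**Claim 4.2** ($\mathcal W$ is non-adaptively robust). *Fix polynomially many prompts of polynomial length. Except with negligible probability, every text that approximates a block of any response is detected.*

*Proof.* Each fixed nonzero tag satisfies $\phi(t_i)=0$ with probability at most $1/p$. So, except with negligible probability, all the values $\phi(t_i),a,\gamma,z_i$ are nonzero. Then $t_0\neq0$ and $\phi(t_0)=0$, so each verbatim block is detected. Also every $r_i$ is nonzero, and every row of $M$ satisfies the linear equation $\gamma\phi(v')=v_4$. Hence every rewrite is detected. ∎

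Undetectability needs more care, because an adaptive distinguisher can trigger the key-dependent test in $\mathsf{Wat}$.

**Claim 4.3** ($\mathcal W$ is undetectable). *Under SXDH, no efficient adversary distinguishes $\mathsf{Wat}_{\mathsf{sk}}$ from $\mathsf{Echo}$.*

*Proof.* Let the distinguisher make $q$ queries.

**Hybrid 1 (DDH in $G_2$).** The element $[r_i]_T$ is the pairing of $[\phi(t_i)]_1$ with $[\gamma z_i]_2$, and $\mathsf{Wat}$ uses $\gamma$ nowhere else. By DDH we may replace every $[\gamma z_i]_2$ by an independent uniform element. As $\phi(t_i)\ne0$ on this branch, the pairs $(z_i,r_i)$ become uniform. Only the own tags remain non-uniform.

Let $\Gamma_j$ answer the first $j$ queries as in Hybrid 1 and the rest by $\mathsf{Echo}$. It suffices to show that $\Gamma_j$ and $\Gamma_{j-1}$ are indistinguishable. Start from $\Gamma_j$.

**Hybrid 2 (DDH in $G_1$).** Replace the own tag for query $j$ by $(a,a',x_1a+x_2a')$ with $a'$ uniform. A reduction receives $([\alpha]_1,[a]_1,[a']_1)$ and chooses $x_1,x_2$ itself. It can perform all tests and generate all earlier tags. The change is therefore indistinguishable.

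**Hybrid 3 (Simplifying the test).** Put $\eta=x_1+\alpha x_2$. Then $\alpha,\eta,x_2$ are independent and uniform, and the earlier marked tags are uniform multiples of $(1,\alpha,\eta)$. Moreover,
$$\phi(t)=\eta\,t[1]-t[3]+x_2\bigl(t[2]-\alpha\,t[1]\bigr).$$
Replace the test $\phi(t)=0$ by the test that $t$ is a multiple of $(1,\alpha,\eta)$. This step is statistical, so the new test need not be efficient. The tests agree when $t[2]=\alpha t[1]$, and otherwise disagree for exactly one value of $x_2$. With the new test, the first $j$ prompts are independent of $x_2$. Hence the games differ with probability at most $\mathrm{poly}(\lambda)/p$.

In Hybrid 3, $x_2$ occurs only in the tag $(a,a',\eta a+x_2(a'-\alpha a))$. This tag is within $1/p$ of a uniform tag independent of everything else. We may thus answer query $j$ by $\mathsf{Echo}$ on both branches. Restoring the original test on the first $j-1$ queries costs another $\mathrm{poly}(\lambda)/p$ and yields $\Gamma_{j-1}$. ∎

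### 4.2 Removing every watermark

A *conversation* consists of $q$ queries whose length is chosen so that $n=q+3$. Each header lists the own tags of all earlier responses in the conversation, followed by zero bits. Each pad is fresh and uniform.

**Lemma 4.4** (Labels never repeat). *Fix arbitrary bodies for a conversation. Choose a uniform round and run the editor on it with uniform coins. The resulting $[v]_T$ is $(1/q)$-spread.*

*Proof.* If a round's matrix $M$ has rank four, then $[v]_T$ has distribution $\mathcal U$.

Otherwise $t_0$ and all $z_i,r_i$ are nonzero. The three rows belonging to the basis vectors are independent, so they span the row space. That space is
$$\{(a,\langle a,w\rangle):a\in\mathbb Z_p^3\},\qquad w=(r_1/z_1,\ r_2/z_2,\ r_3/z_3).$$
Thus $[v]_T$ has distribution $\mathcal O(w)$. Call $w$ the round's label. Since every row lies in this space,
$$\langle t_0,w\rangle=0\qquad\text{and}\qquad\langle t_i,w\rangle=r_i/z_i\ne0\quad(1\le i\le n).$$
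The nonzero tag $t_0$ occurs in every later header. So every later label $w'$ satisfies $\langle t_0,w'\rangle\neq0$, and $w'\ne w$. Each label therefore has weight at most $1/q$. ∎

**Theorem 4.5** (Separation). *Assume bilinear groups with admissible encodings that satisfy SXDH, and DDH-II in $G_T$. For $\mathsf{Echo}$ with the blocks and relation above:*

1. *There is an efficient, sound, undetectable, non-adaptively $R_1$-robust zero-bit scheme.*
2. *For every efficient, sound, faithful zero-bit scheme and all polynomials $k$ and $1/\varepsilon$, some efficient adversary produces an undetected text satisfying $R_k$ with probability at least $1-\varepsilon$, for all large $\lambda$.*

*Proof.* Part 1 follows from Claims 4.1–4.3.

For part 2, the adversary holds $k$ separate conversations of $q$ rounds each. It rewrites one uniformly chosen response from each and concatenates the rewrites. The editor fails with negligible probability, and otherwise $R_k$ holds.

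To choose $q$, let $D_{\mathsf{sk}}$ be the circuit that takes $k$ digests, adds uniform fields $h,\tilde e$ to each, and runs $\mathsf{Detect}_{\mathsf{sk}}$ on the resulting text. This text has length $2\ell k$, so the size of $D_{\mathsf{sk}}$ does not depend on $q$. Choose a polynomial $s\ge3k/\varepsilon$ bounding that size. Take $N$ from Lemma 2.2 and set $q=\lceil3kN/\varepsilon\rceil$.

By Lemma 3.2, we may assume that the rewrites use fresh coins. Given $\mathsf{sk}$ and all bodies, the digests are independent, and by Lemma 4.4 they are $(1/q)$-spread. Lemma 2.2 now gives
$$\Pr[\mathsf{Detect}_{\mathsf{sk}}(\hat T)=1]\le\Pr[D_{\mathsf{sk}}(\mathcal U^k)=1]+\tfrac23\varepsilon+\mathsf{negl}(\lambda).$$
In the first term on the right, the text is independent of $\mathsf{sk}$. That term is negligible by soundness. ∎

Consequently, no transformation that keeps the model, blocks and relation can turn every scheme as in part 1 into an efficient, sound, faithful and adaptively robust one.

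### 4.3 How much hardness is needed?

DDH-II asserts hardness for secrets with barely superlogarithmic entropy. Hardness at this scale cannot be avoided, as the folklore idea of a key pool shows.

**Theorem 4.6** (Slow detection gives adaptivity). *Assume one-way functions. Suppose a model, block function and relation admit an efficient, sound, undetectable, non-adaptively $R_1$-robust scheme. Then there is $n_0=\omega(\log\lambda)$ with the following property. For every $n=\omega(\log\lambda)$ with $n\le n_0$, they admit a sound, undetectable, adaptively $R_1$-robust scheme with efficient marking and detection cost $2^n\mathrm{poly}(\lambda,|\hat T|)$.*

*If satisfiability of size-$s$ circuits with $n$ inputs can be decided in size $2^{o(n)}\mathrm{poly}(s)$, then detection can also be made efficient.*

*Proof.* Use a PRF to derive keys $\mathsf{sk}_i$ for the given scheme, for $0\le i<2^\lambda$. Answer each query under a uniform index $i<2^n$. Accept a text if any of these $2^n$ keys accepts it.

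Let $\nu_c(\lambda)$ be the maximum, over $i$ and $|T|\le\lambda^c$, of the probability that $\mathsf{sk}_i$ accepts $T$. Each $\nu_c$ is negligible. By diagonalization, one negligible $\nu\ge2^{-\lambda}$ eventually dominates each of them. With $n_0=\lfloor\frac12\log_2(1/\nu)\rfloor$, the soundness error is eventually at most $\sqrt\nu$.

A robustness failure implies that some response has an approximated block while its own key rejects $\hat T$. This event is efficiently checkable, so we may replace the PRF by a random function. Except with probability $q^2/2^n$, the $q$ queries then use independent keys. For each query $j$, the prompt is independent of the key used to answer it. Fixing the earlier interaction and simulating the later one gives a non-adaptive adversary against that key. A union bound over $j$ proves robustness. The same replacement and a hybrid over the keys prove undetectability.

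Finally, detection is a satisfiability instance with $n$ inputs. Suppose this costs $2^{f(n)}\mathrm{poly}(s)$, where we may take $f(n)=o(n)$ nondecreasing. The largest $n\le n_0$ with $f(n)\le\log\lambda$ is $\omega(\log\lambda)$ and gives polynomial cost. ∎

## 5 A separation with fixed-length text

In Section 4, the list of forbidden labels travels in the prompt. We now let the adversary compress that list after receiving the responses. In addition to DDH-II, we assume the following.

- Perfectly correct indistinguishability obfuscation (iO) for circuits [BGI+01].
- Non-interactive witness-indistinguishable proofs for NP, with no setup and with perfect completeness and soundness [GOS12].
- Perfectly correct leveled homomorphic encryption in which $(\mathsf{pk},\mathsf{Enc}_{\mathsf{pk}}(y))$ is a pseudorandom string for every $y$. The length of an evaluated ciphertext depends only on $\lambda$, the depth bound and the output length. This follows from LWE by [GSW13], with truncated noise and a power-of-two modulus.

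We also use a PRF $F$, perfectly correct deterministic signatures of fixed length, and a hiding commitment that determines both its message and its coins. All follow from DDH. For the last, commit to each bit $b$ by $([\omega_1],[\omega_2],[\omega_1\omega_2+b])$.

### 5.1 Constructing the relation and the scheme

A key is a uniform tuple $x=(\kappa,K,\xi,\omega)$ from a set $X$. Here $\kappa,K$ are PRF keys, $\xi$ generates a signing key with verification key $\mathsf{vk}$, and $\omega$ holds commitment coins. Put $y=(\kappa,\mathsf{vk},\mathsf{Com}(K,\xi;\omega))$. For a nonce $r\in\{0,1\}^\lambda$, define
$$\mathsf{core}(x,r)=\bigl(r,\ F_\kappa(r)\oplus\mathsf{Sign}(r),\ \mathsf{pk},\ \mathsf{Enc}_{\mathsf{pk}}(y)\bigr).$$
The encryption key pair $(\mathsf{pk},\mathsf{dk})$ and the encryption coins are generated from $F_K(r)$. By perfect correctness, a core determines $y$, and $y$ determines $x$. So a string is a core for at most one key.

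Take $\ell$ large enough that a body can hold a core. Let $\bar u$ be the prefix of $u$ of that length, and let $r$ be its nonce. Define the circuit $P_{\bar u,e}$ to accept $x\in X$ exactly when

1. $\bar u=\mathsf{core}(x,r)$, and
2. $\mathsf{Dec}_{\mathsf{dk}}(e)$ is not a pair $(r',\sigma)$ with $r'\ne r$ and $\sigma$ a valid signature on $r'$ under $\mathsf{vk}$.

Only the ciphertext-length prefix of the advice $e$ is used.

Embed $X$ in $\mathbb Z_p$, using a DDH-II group at a polynomially larger parameter so that $p\ge2^\lambda|X|$. Let $I_{A,A'}$ accept $x\in X$ when $A\ne1$ and $A'=A^x$. Pad the circuits $P_{\bar u,e}$ and $I_{A,A'}$ to a common size, and call them *simple*. A simple circuit accepts at most one input.

**The editor** returns two independent obfuscations $C_0,C_1$ of $P_{\bar u,e}$. It adds a proof that at least one of them is an obfuscation of a simple circuit, using the witness for $C_0$.

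**The scheme $\mathcal W'$** begins $V$ with $\mathsf{core}(x,r)$ for uniform $r$, and fills the rest uniformly. Its detector accepts if a substring is a core for $x$, or is a digest with a valid proof and $C_0(x)=C_1(x)=1$.

**Claim 5.1** ($\mathcal W'$ is a non-adaptive watermark). *$\mathcal W'$ is sound, undetectable and non-adaptively $R_1$-robust.*

*Proof.* A fixed substring passes each test for at most one key. This gives soundness.

For undetectability, first replace the commitment by a commitment to zeros. Now $K$ is used only as a PRF key, and nonces repeat with negligible probability. We may therefore use fresh coins for key generation and encryption, and then replace each public key and ciphertext by uniform bits. After this, $\kappa$ is used only as a PRF key, so the masked signatures can be made uniform too.

For robustness, verbatim blocks are always detected. A rewrite escapes detection only if its advice decrypts to a signature on a nonce $r'\ne r$. The advice is computable from the rewrite and the prompt, so this event can be checked without $\omega$. We may again replace the commitment by one to zeros. A forger given $\mathsf{vk}$ and one signature can now generate the response, knowing $\mathsf{dk}$. It decrypts the advice of every rewrite in $\hat T$ and outputs any forgery it finds. Unforgeability makes the event negligible. ∎

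### 5.2 Removing every undetectable watermark

A *session* consists of $q$ prompts with zero headers and uniform pads. Parse the $i$th body prefix as $\bar u_i=(r_i,\tau_i,\mathsf{pk}_i,\mathsf{ct}_i)$.

Let $S_j$ be the following circuit. On input $y$, it returns the first pair $(r_i,\tau_i\oplus F_\kappa(r_i))$ that has $r_i\ne r_j$ and verifies under $\mathsf{vk}$. If there is none, it returns zeros. The candidates are checked in parallel, so one fixed polynomial bounds its depth for all $q\le2^\lambda$. We use that depth bound for the encryption scheme.

The advice $e_j$ is the homomorphic evaluation of $S_j$ on $\mathsf{ct}_j$ under $\mathsf{pk}_j$, or zeros if these are malformed.

**Lemma 5.2** (Repeated labels are erased). *There is an efficient algorithm $\mathsf{Sim}$, independent of $q$, with the following property. For any session with distinct nonces, the digest of a uniform round $j$ with advice $e_j$ is indistinguishable from $\mathsf{Sim}(Y)$ for some $(1/q)$-spread $Y$.*

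*Proof.* Let $P_j=P_{\bar u_j,e_j}$. Suppose that $\bar u_i$ and $\bar u_j$ are cores for the same $x$, with $i\ne j$. Then $S_j(y)$ returns a valid signature on a nonce other than $r_j$, so $P_j(x)=0$. Thus no two of the circuits $P_j$ accept the same point.

Draw $Y$ from $\mathcal O(x)$ if $P_j$ accepts a point $x$, and from $\mathcal U$ otherwise. For uniform $j$, this distribution is $(1/q)$-spread. In both cases, $I_Y$ computes the same function as $P_j$ except with probability at most $2^{-\lambda}$.

Let $\mathsf{Sim}(Y)$ return two obfuscations of $I_Y$ and a proof using the witness for $C_1$. Starting from the real digest, replace $C_1$ by an obfuscation of $I_Y$. Then switch the proof to the witness for $C_1$. Finally, replace $C_0$. These steps are indistinguishable by iO, witness indistinguishability and iO, respectively. The reductions are non-uniform, so they need not compute $x$. ∎

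**Theorem 5.3** (Fixed-length separation). *Under the assumptions of this section, $\mathsf{Echo}$ has a block function with blocks of one fixed polynomial length, and a length-preserving relation, such that:*

1. *There is an efficient, sound, undetectable, non-adaptively $R_1$-robust zero-bit scheme.*
2. *For every efficient, sound, undetectable zero-bit scheme and all polynomials $k$ and $1/\varepsilon$, some efficient adversary produces an undetected text satisfying $R_k$ with probability at least $1-\varepsilon$, for all large $\lambda$. All its prompts have length $\ell$.*

*Proof.* Part 1 is Claim 5.1. For part 2, run $k$ sessions and rewrite a uniform response from each, with the advice above. By undetectability, the scheme is faithful and the nonces are distinct except with negligible probability. Apply Lemma 3.2, and then Lemma 5.2 to each session. The calculation in Theorem 4.5 now applies, with $\mathsf{Sim}$ included in $D_{\mathsf{sk}}$. ∎

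## 6 $L$-bit watermarks from detectable schemes

### 6.1 The dependence on $B$ is necessary

Let $x(u)$ be the first $\lceil\log_2p\rceil+\lambda$ bits of the body, reduced modulo $p$. We take $\ell$ large enough for these bits to exist. The editor returns a sample $([a],[a\,x(u)])$ of $\mathcal O(x(u))$, and fails if $a=0$.

**Claim 6.1** (Zero-bit schemes exist). *For every polynomial $J$, this relation admits an efficient, sound, faithful, adaptively $R_1$-robust zero-bit scheme. Any adversary making polynomially many queries $q$ distinguishes it from $\mathsf{Echo}$ with advantage at most $\binom q2/J+\mathsf{negl}(\lambda)$.*

*Proof.* The key consists of uniform $x_1,\dots,x_J\in\mathbb Z_p$. For each response, choose a uniform index $i$ and sample $V$ conditioned on $x(u)=x_i$. The detector looks for a substring that encodes some $x_i$, or that has the form $(A,A^{x_i})$ with $A\neq1$.

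Every approximation of a block is detected. A fixed substring passes with probability at most $2J/p$. Unless an index repeats, the responses are statistically close to those of $\mathsf{Echo}$. ∎

An $L$-bit scheme may use many labels or few. Many labels are ruled out by Lemma 2.2. The next lemma shows that a single repeated label cannot carry the message. Write $L'=L-\lfloor\delta L\rfloor$.

**Lemma 6.2** (One label does not carry a long message). *Assume DDH-II. Let $\delta<1$ be constant and $L=\omega(\log\lambda)$. Let $m\in\{0,1\}^L$ be uniform, and let $x\in\mathbb Z_p$ be arbitrarily correlated with $m$. For randomized circuits $F$ of any fixed polynomial size,*
$$\Pr[F(\mathcal O(x))\in B_\delta(m)]=o(1),$$
*uniformly over $F$ and the correlation.*

*Proof.* Modify $F$ to return exactly $L'$ unerased symbols by erasing any surplus, or to return $\bot^L$ if there are too few. This cannot reduce its success probability. Fix a constant $r$, and put $\vartheta=\binom{L'}r/\binom Lr$. For large $\lambda$, this is bounded below by a positive constant.

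For an $r$-subset $I\subseteq[L]$ and $v\in\{0,1\}^I$, let the test $D_{I,v}$ accept if the output of $F$ equals $v$ on $I$. Apply Lemma 2.2 with $s$ bounding the size of these tests and $1/s\le\vartheta2^{-r}$. Let $W$ contain the points that are heavy for at least a $\vartheta4^{-r}$ fraction of the tests. By counting, $|W|\le N4^r/\vartheta$.

For a fixed point $w$, the output $F(\mathcal O(w))$ is independent of $m$. It lies in $B_\delta(m)$ with probability at most $2^{-L'}$. So success with $x\in W$ has probability at most $|W|2^{-L'}$, which is negligible.

On success, a uniform $I$ is unerased with probability $\vartheta$, and then $D_{I,m_I}$ accepts. For any $m$, a point outside $W$ is heavy for at most a $\vartheta2^{-r}$ fraction of the tests $D_{I,m_I}$. Therefore
$$\vartheta\Pr[\text{success},\,x\notin W]\le\Pr[D_{I,m_I}(\mathcal U)=1]+1/s+\vartheta2^{-r}\le3\vartheta2^{-r}.$$
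The last step uses that $F(\mathcal U)$, $I$ and $m$ are independent. The total success probability is at most $3\cdot2^{-r}+o(1)$, and $r$ was arbitrary. ∎

**Theorem 6.3** (Lower bound). *Assume DDH-II. Let $\delta<1$ and $\varepsilon>0$ be constants, and let $L=\omega(\log\lambda)$. For every efficient, faithful $L$-bit scheme for this model and relation, there is a polynomial $P$ with the following property.*

*For every polynomial $k$, some efficient adversary makes $kP$ queries and, for infinitely many $\lambda$ and some message, violates $(\delta,R_k)$-robustness with probability at least $1-\varepsilon$.*

*Proof.* Take $m$ uniform. Averaging will give a fixed message. The adversary uses zero headers and uniform pads. Given $(\mathsf{sk},m)$, the labels $x(u)$ are then independent and identically distributed. Let $\pi=\pi(\mathsf{sk},m)$ be the probability of the most likely label.

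The numbers $\theta_c=\limsup_\lambda\Pr[\pi\ge\lambda^{-c}]$ increase to a limit $\theta$. Fix $c$ with $\theta_c>\theta-\varepsilon/4$, and an infinite set $\Lambda$ along which $\Pr[\pi\ge\lambda^{-c}]\to\theta_c$. For every constant $c'>c$ and all large $\lambda\in\Lambda$,
$$\Pr[\lambda^{-c'}\le\pi<\lambda^{-c}]\le\varepsilon/2.\tag{1}$$
Set $P=\lambda^{c+1}$. This choice does not depend on $k$.

The adversary makes $kP$ queries. If some label occurs $k$ times, it rewrites $k$ responses with that label. Call this event $\mathsf{Rep}$. Otherwise it rewrites the first $k$ responses. In both cases $R_k$ holds except with negligible probability. We apply Lemma 3.2 and bound the probability that extraction succeeds.

**A repeated label.** On $\mathsf{Rep}$, the digests are independent samples of $\mathcal O(x)$ for one $x$. Up to error $1/p$, they can be generated from a single sample by raising it to uniform powers. For each $\mathsf{sk}$, Lemma 6.2 shows that $\mathsf{Rep}$ and successful extraction occur together with probability $o(1)$.

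**No repeated label.** If $\pi\ge\lambda^{-c}$, each batch of $P$ queries contains the most likely label except with probability $e^{-\lambda}$. So $\mathsf{Rep}$ fails with probability at most $ke^{-\lambda}$.

Next suppose $\pi<\lambda^{-c'}$. We bound the probability that extraction succeeds on the first $k$ rewrites, without conditioning on $\mathsf{Rep}$. Given $(\mathsf{sk},m)$, their digests are independent and $\lambda^{-c'}$-spread. Apply Lemma 2.2, with $s\ge k\lambda$, to the circuit that tests whether the extracted string lies in $B_\delta(m)$. Choose $c'>c$ so that $kN\lambda^{-c'}\to0$. Replacing the digests by uniform ones then costs $o(1)$. After this replacement the text is independent of $m$, so extraction succeeds with probability at most $2^{-L'}$ on average over $m$.

The remaining range of $\pi$ is covered by (1). Extraction thus succeeds with probability at most $\varepsilon/2+o(1)$ along $\Lambda$. ∎

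By Claim 6.1, the example has zero-bit schemes that are undetectable on one query, and whose distinguishing advantage grows only quadratically. Such guarantees therefore do not remove the dependence on $B$.

### 6.2 How close can a reduction come?

Let $B$ be the number of the adversary's queries plus the number of blocks in the responses. The attack above has $B=2kP$. We match it up to the choice of polynomial and an additive term independent of $B$.

**Theorem 6.4** (Upper bound). *Take any sound, adaptively $R_1$-robust zero-bit scheme for a prefix-specifiable model, and any polynomials $L$ and $N$. There is a sound $L$-bit scheme using $2N$ zero-bit keys that is adaptively robust, with no erasures, whenever $\hat T$ approximates at least*
$$(L+\lambda)\left(\frac{2B}N+\lambda\right)$$
*blocks.*

*Proof.* Sample independent keys $\mathsf{sk}_{i,b}$ for $i\in[N]$ and $b\in\{0,1\}$, and secret uniform vectors $g_i\in\mathbb F_2^L$. To embed $m$, run the procedure of [CHS25, §5.1] on the bits $c_i=\langle g_i,m\rangle$. Each iteration picks a uniform $i$, generates a continuation under $\mathsf{sk}_{i,c_i}$, and keeps its first block. If the continuation has no block, it is appended and the response ends. There are $B$ iterations in all.

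The extractor records the equation $\langle g_i,m\rangle=b$ whenever $\mathsf{sk}_{i,b}$ accepts. It returns the solution if there is exactly one, and $\bot^L$ otherwise. Soundness follows by a union bound over the keys.

In the first $t$ iterations, a given index is chosen at least $2t/N+\lambda$ times with probability at most
$$\exp\bigl((e-1)t/N-2t/N-\lambda\bigr)\le e^{-\lambda}.$$
Take a union bound over indices and over $t$ up to a polynomial bound on the interaction. Except with negligible probability, the approximated blocks then use a set $S$ of at least $L+\lambda$ indices.

By adaptive robustness, $\mathsf{sk}_{i,c_i}$ accepts for every $i\in S$, except with negligible probability. The text is independent of the keys $\mathsf{sk}_{i,1-c_i}$, so by soundness they all reject except with negligible probability. Hence every recorded equation is correct, and those indexed by $S$ are all recorded.

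The keys $\mathsf{sk}_{i,c_i}$ have the same joint distribution for every choice of the $g_i$. The interaction, and therefore $S$, is thus independent of these vectors. So $(g_i)_{i\in S}$ spans $\mathbb F_2^L$ except with probability $2^{L-|S|}\le2^{-\lambda}$. When it spans, the extractor returns $m$. ∎

Taking $N=2(L+\lambda)P$ gives $k=B/P+\lambda(L+\lambda)$ for any desired polynomial $P$.
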